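# A Short Proof of Existence and Consistency in Constrained Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

García-Escudero, Gordaliza, Matrán and Mayo-Iscar proved that a bound on the ratio of the scatter eigenvalues makes maximum likelihood fitting of normal mixtures well posed and strongly consistent, even when the data do not come from a mixture. We derive both results, under the original assumptions, from one deterministic lemma. The proof uses convergent subsequences, monotone convergence and the ordinary strong law of large numbers. It needs no uniform law of large numbers and no bound on the fitted means. It also makes the uniqueness assumption unnecessary: the estimators always approach the set of population solutions, even when that set is unbounded.

**Keywords:** Normal mixtures; maximum likelihood; eigenvalue ratio; strong consistency; Fatou's lemma.

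## 1 Introduction

The likelihood of a normal mixture is unbounded, because one component can collapse onto an observation (Kiefer and Wolfowitz 1956). Hathaway (1985) repaired this in the univariate case by bounding the ratios of the variances. García-Escudero et al (2015) bounded the ratios of all the scatter eigenvalues in any dimension. Their main theoretical result, stated as their Propositions 2.1 and 2.2, is that constrained solutions exist and are consistent for a very general sampling distribution. The purpose of this note is to give a simpler proof of that result.

The original proof has seven lemmas and also draws on proofs in García-Escudero et al (2008). It controls the eigenvalues and then the means, once for the population and again for the sample. It then obtains a Glivenko–Cantelli property from entropy bounds and applies an argmax theorem. Coretto and Hennig (2017, 2025) extended the theory to mixtures with a noise component and to elliptical components. They treat sample existence, population existence and consistency in turn. To confine the solutions to a compact set, they assume that $G$ components fit strictly better than $G-1$.

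Another route, going back to Wald (1949) and Kiefer and Wolfowitz (1956), compactifies the parameter space by admitting mixtures of total mass less than one (see Chen 2017 for a streamlined account). Teixeira et al (2026, Proposition 2) combined this with Fatou's lemma in a short existence proof for two univariate components with a common variance, fitted to a two-component normal mixture. They do not prove consistency, for which they point to a uniform law of large numbers.

Our argument rests on the following observation. Take a sequence of asymptotically optimal parameters and pass to a subsequence. Replace the weights, the scatter matrices and the convergent means by their limits, and *leave the divergent means where they are*. Every term of the new sequence is then an exact population solution. Hence solutions exist, and the original parameters are close to them.

Several ingredients are borrowed. The inequality that controls the eigenvalues is of the kind used by García-Escudero et al (2008, 2015). Limits of mass less than one come from Kiefer and Wolfowitz (1956). The nearest precedent for our treatment of the means is in the finite-sample existence proofs of Coretto and Hennig, where a divergent mean is moved to the origin. One-sided limits replace uniform convergence in the epi-convergence approach of Dupačová and Wets (1988), and Dümbgen et al (2011) deduced consistency from a deterministic statement about converging distributions in the log-concave setting. Lemma A.1 below is a special case of Fatou's lemma for weakly converging measures (Serfozo 1982; Feinberg et al 2014), and we include its short proof.

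Section 2 states the problem and the results, and Section 3 compares the proof with the earlier ones. The complete proof is in the Appendix.

## 2 Problem statement and results

Fix the dimension $p$, the number of components $G$ and a constant $c\ge 1$. A parameter
$$\theta=(\pi_1,\dots,\pi_G,\mu_1,\dots,\mu_G,\Sigma_1,\dots,\Sigma_G)$$
consists of weights $\pi_g\ge0$ with sum 1, means $\mu_g\in\mathbb R^p$ and symmetric positive definite matrices $\Sigma_g$. Let $\Theta_c$ be the set of parameters that satisfy

**(ER)** $\quad\max_g\lambda_{\max}(\Sigma_g)\le c\,\min_g\lambda_{\min}(\Sigma_g).$

Write $\varphi(\cdot;\mu,\Sigma)$ for the normal density. For a probability measure $P$ on $\mathbb R^p$, put
$$f_\theta=\sum_{g=1}^G\pi_g\,\varphi(\cdot;\mu_g,\Sigma_g),\qquad L(\theta,P)=E_P[\log f_\theta].$$
Since $f_\theta$ is bounded, $L(\theta,P)$ is well defined in $[-\infty,\infty)$. The optimal value and the set of solutions are
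$$L^*(P)=\sup_{\theta\in\Theta_c}L(\theta,P),\qquad \mathcal S(P)=\{\theta\in\Theta_c: L(\theta,P)=L^*(P)\}.$$
If $P_n$ is the empirical measure of $x_1,\dots,x_n$, then $\mathcal S(P_n)$ is the set of constrained maximum likelihood estimates. We write $d$ for the Euclidean distance from a point to a set, with $d(\cdot,\emptyset)=\infty$.

As in García-Escudero et al (2015), the assumptions are a finite second moment and

**(PR)** $\quad P(F)<1$ for every set $F$ of at most $G$ points.

**Proposition 2.1** *Let $P$ satisfy* (PR) *and $E_P[\|\cdot\|^2]<\infty$. Then $\mathcal S(P)$ is not empty.*

**Proposition 2.2** *Let $P$ be as in Proposition 2.1, and let $x_1,x_2,\dots$ be i.i.d. with law $P$. With probability one, $\mathcal S(P_n)$ is nonempty for all large $n$, and every choice of $\theta_n\in\mathcal S(P_n)$ satisfies*
$$d(\theta_n,\mathcal S(P))\to0. \tag{1}$$
*In particular, if the population solution $\theta_0$ is unique, then $\theta_n\to\theta_0$ almost surely. If it is unique up to the labelling of the components, the same holds after relabelling each $\theta_n$.*

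Conclusion (1) goes beyond the original statement, which assumes uniqueness. For example, take $G=2$ and $P=N_p(0,I)$. By Jensen's inequality, every $\theta\in\Theta_c$ with $f_\theta=\varphi(\cdot;0,I)$ is a solution. This includes $\pi_1=1$, $\mu_1=0$, $\Sigma_1=\Sigma_2=I$ with an arbitrary $\mu_2$. So $\mathcal S(P)$ is unbounded and two components fit no better than one, but (1) still holds.

## 3 Discussion

Table 1 shows what becomes of each part of the original proof.

| Step in García-Escudero et al (2015) | In this note |
|---|---|
| Eigenvalue bounds through the classification likelihood, for $P$ and again for $P_n$ (their Lemmas A.1–A.3 and A.5) | Done once, by inequality (3) |
| Bounds on the means, through dominated convergence and reweighting (their Lemmas A.4 and A.6) | Not needed |
| Separate treatment of zero weights | Not needed |
| Glivenko–Cantelli property from VC-hull classes and uniform entropy (their Lemma A.7) | A truncation and the ordinary strong law |
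| Argmax theorem | Not needed |

Table 1: The steps of the original proof and their counterparts.

The argument also has fewer steps than a proof along Wald's lines. Such a proof would still have to bound the eigenvalues, since the normal density does not extend continuously to zero scatter. It would then need local suprema of the log-density, a finite cover of the compactified space, and a return from that space to $\Theta_c$. Here the eigenvalue bound is followed by a second use of the lemma that gave it, and this finishes the deterministic part.

We treat only normal components. The elliptical and noise-component results of Coretto and Hennig are not reproved.

## A Appendix: Proofs

For probability measures on $\mathbb R^p$, we write $Q_n\to P$ if $E_{Q_n}[h]\to E_P[h]$ for every continuous $h$ with compact support.

The moment assumption has only one use. For any $g$ with $\pi_g>0$, the function $\log f_\theta$ lies between the quadratic polynomial $\log(\pi_g\varphi(\cdot;\mu_g,\Sigma_g))$ and a constant. So it is $P$-integrable, and $L^*(P)>-\infty$. We do not need to know in advance that $L^*(P)<\infty$.

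### A.1 Existence

**Lemma A.1** *Let $Q_n\to P$. Let $u_n\ge0$ be continuous, uniformly bounded functions that converge to $u$ uniformly on bounded sets. Then, with $\log 0=-\infty$,*
$$\limsup_n E_{Q_n}[\log u_n]\le E_P[\log u].$$

**Proof:** Dividing by a constant, we may assume $u_n\le1$. For $k\ge1$, let $w_k(x)=\min\{1,e^{\|x\|-k}\}$. The functions $\log\max\{u_n,w_k\}$ are continuous and vanish for $\|x\|\ge k$. As $n\to\infty$ they converge uniformly to $\log\max\{u,w_k\}$, because the logarithm is Lipschitz on $[e^{-k},1]$. Hence
$$\limsup_n E_{Q_n}[\log u_n]\le\lim_n E_{Q_n}[\log\max\{u_n,w_k\}]=E_P[\log\max\{u,w_k\}].$$
As $k\to\infty$, the right side decreases to $E_P[\log u]$ by monotone convergence. □

**Lemma A.2** *Let $P$ be as in Proposition 2.1, let $Q_n\to P$, and let $\theta_n\in\Theta_c$ satisfy*
$$\liminf_n L(\theta_n,Q_n)\ge L^*(P).$$
*Then $d(\theta_n,\mathcal S(P))\to0$. In particular, $\mathcal S(P)$ is not empty.*

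**Proof:** Every subsequence inherits the hypotheses, so it suffices to prove the conclusion along some subsequence. Write $\pi_g^n,\mu_g^n,\Sigma_g^n$ for the entries of $\theta_n$. We may assume that $\pi_g^n\to\pi_g$ for all $g$ and that, for some $A\subset\{1,\dots,G\}$,
$$\mu_g^n\to\mu_g\in\mathbb R^p\ \text{ for } g\in A,\qquad \|\mu_g^n\|\to\infty\ \text{ for } g\notin A.$$
If $A$ is empty, sums and maxima over $A$ are taken to be 0.

Let $m_n=\min_g\lambda_{\min}(\Sigma_g^n)$. By (ER), all the eigenvalues lie in $[m_n,cm_n]$, so
$$\varphi(x;\mu_g^n,\Sigma_g^n)\le m_n^{-p/2}\exp\left(-\frac{\|x-\mu_g^n\|^2}{2cm_n}\right). \tag{2}$$

*Step 1: the scatter matrices.* The functions $u_n(x)=\max_{g}e^{-\|x-\mu_g^n\|^2}$ converge uniformly on bounded sets to $u(x)=\max_{g\in A}e^{-\|x-\mu_g\|^2}$. We have $u\le1$, with equality at no more than $G$ points, so (PR) gives $E_P[\log u]<0$. By Lemma A.1, there is $a>0$ with $E_{Q_n}[\log u_n]\le-a$ for all large $n$. Averaging (2) with the weights $\pi_g^n$ gives $f_{\theta_n}\le m_n^{-p/2}\,u_n^{1/(2cm_n)}$. Therefore, for large $n$,
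$$L(\theta_n,Q_n)\le-\frac p2\log m_n-\frac{a}{2cm_n}. \tag{3}$$

The left side is eventually bounded below, while the right side tends to $-\infty$ as $m_n\to0$ and as $m_n\to\infty$. So $m_n$ stays in a compact subinterval of $(0,\infty)$. Along a further subsequence, each $\Sigma_g^n$ converges to a positive definite $\Sigma_g$. These limits satisfy (ER), by continuity of the eigenvalues.

*Step 2: nearby solutions.* By (2) and Step 1, the densities $f_{\theta_n}$ are uniformly bounded, and their terms with $g\notin A$ tend to 0 uniformly on bounded sets. Thus, by continuity of $\varphi$,
$$f_{\theta_n}\to f:=\sum_{g\in A}\pi_g\,\varphi(\cdot;\mu_g,\Sigma_g)$$
uniformly on bounded sets.

Let $\theta_n^*$ have weights $\pi_g$, scatter matrices $\Sigma_g$, means $\mu_g$ for $g\in A$, and the unchanged means $\mu_g^n$ for $g\notin A$. By construction,
$$\theta_n^*\in\Theta_c,\qquad \|\theta_n-\theta_n^*\|\to0,\qquad f_{\theta_n^*}\ge f.$$
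The last inequality and Lemma A.1 give, for every $n$,
$$L(\theta_n^*,P)\ \ge\ E_P[\log f]\ \ge\ \limsup_j L(\theta_j,Q_j)\ \ge\ L^*(P).$$
Hence $\theta_n^*\in\mathcal S(P)$, and $d(\theta_n,\mathcal S(P))\le\|\theta_n-\theta_n^*\|\to0$. □

**Proof of Proposition 2.1:** Apply Lemma A.2 with $Q_n=P$ and any sequence in $\Theta_c$ such that $L(\theta_n,P)\to L^*(P)$. □

### A.2 Consistency

**Proof of Proposition 2.2:** Fix $\theta_0\in\mathcal S(P)$. The continuous functions with compact support have a countable subset that is dense in the supremum norm. Apply the strong law of large numbers to each function in this subset, as in Varadarajan (1958), and to $\log f_{\theta_0}$. With probability one,
$$P_n\to P\qquad\text{and}\qquad L(\theta_0,P_n)\to L^*(P). \tag{4}$$
Fix a sample sequence for which (4) holds.

If all the $x_i$ lay in a set $F$ of at most $G$ points, Lemma A.1 with $u_n=u=e^{-d(\cdot,F)}$ would give $E_P[d(\cdot,F)]=0$, contrary to (PR). So $P_n$ satisfies (PR) for all large $n$, and then $\mathcal S(P_n)\neq\emptyset$ by Proposition 2.1.

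Any choice of $\theta_n\in\mathcal S(P_n)$ satisfies
$$L(\theta_n,P_n)\ge L(\theta_0,P_n)\to L^*(P),$$
so Lemma A.2 with $Q_n=P_n$ gives (1). The last two assertions are (1) in the cases where $\mathcal S(P)$ is $\{\theta_0\}$ or the set of relabellings of $\theta_0$. □

## References

[1] Chen, J. (2017), "Consistency of the MLE under mixture models," *Statist. Sci.*, **32**, 47–63.

[2] Coretto, P. and Hennig, C. (2017), "Consistency, breakdown robustness, and algorithms for robust improper maximum likelihood clustering," *J. Mach. Learn. Res.*, **18**(142), 1–39.

[3] Coretto, P. and Hennig, C. (2025), "Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes," *J. Multiv. Anal.*, **209**, 105446.

[4] Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011), "Approximation by log-concave distributions, with applications to regression," *Ann. Statist.*, **39**, 702–730.

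[5] Dupačová, J. and Wets, R. (1988), "Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems," *Ann. Statist.*, **16**, 1517–1549.

[6] Feinberg, E.A., Kasyanov, P.O. and Zadoianchuk, N.V. (2014), "Fatou's lemma for weakly converging probabilities," *Theory Probab. Appl.*, **58**, 683–689.

[7] García-Escudero, L.A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2008), "A general trimming approach to robust cluster analysis," *Ann. Statist.*, **36**, 1324–1345.

[8] García-Escudero, L.A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2015), "Avoiding spurious local maximizers in mixture modeling," *Stat. Comput.*, **25**, 619–633. Statement numbers refer to the preprint.

[9] Hathaway, R.J. (1985), "A constrained formulation of maximum-likelihood estimation for normal mixture distributions," *Ann. Statist.*, **13**, 795–800.

[10] Kiefer, J. and Wolfowitz, J. (1956), "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *Ann. Math. Statist.*, **27**, 887–906.

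[11] Serfozo, R. (1982), "Convergence of Lebesgue integrals with varying measures," *Sankhyā Ser. A*, **44**, 380–402.

[12] Teixeira, P.B.C., de Oliveira, Â.T. and de Gusmão, F.R.S. (2026), "Label symmetry, canonical parametrization and the homoscedastic restriction in two-component Gaussian mixtures," arXiv:2612.11344.

[13] Varadarajan, V.S. (1958), "On the convergence of sample probability distributions," *Sankhyā*, **19**, 23–26.

[14] Wald, A. (1949), "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, **20**, 595–601.
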